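\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\px}{\tilde{x}}
\newcommand{\pX}{\tilde{X}}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

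\title{Private Distribution Learning with Public Data:\\ Characterizing Both Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distribution learning from $m$ public and $n$ private samples under pure differential privacy. Ben-David, Bie, Canonne, Kamath, and Singhal proved that this problem needs as many public samples as sample compression and list learning do. Their equivalence does not say what this number is, and it loses a factor of at least $1/\alpha$ in $n$, where $\alpha$ is the target error.

We strengthen it in both respects. (1) We give an equivalence that preserves $m$ exactly, and preserves $n$ up to a constant when $\eps\le\alpha$. (2) For agnostic learning with any $\eps\le1$, we determine $n$ up to a factor $\alpha^{-\delta}$, for every $\delta>0$. (3) We identify a parameter of the class, its \emph{hidden mass}, that determines the best error attainable with $m$ public samples, up to a constant, for every agnostically learnable class of densities.

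As applications, we show that Gaussians in $\R^d$ need exactly $d+1$ public samples, and we find the optimal $m$ and $n$ for classes whose Yatracos class has VC dimension $d$. Our $n$ is linear in $d$, where the earlier bound could be exponential.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{dmns} guarantees that an estimate reveals little about any one record. In its pure form it is very restrictive: even a univariate Gaussian with unknown mean cannot be learned from a finite sample. Bie, Kamath, and Singhal~\cite{bks} showed that a few \emph{public} samples, which need no protection, remove this obstacle for Gaussians.

Ben-David, Bie, Canonne, Kamath, and Singhal~\cite{source} explained the phenomenon for arbitrary classes. Their main theorem says that three tasks need the same number $m$ of samples, up to constants. The first is learning from $m$ public samples and finitely many private ones. The second is sample compression~\cite{abhlmp}. The third is \emph{list learning}, which asks for a finite list containing an accurate estimate.

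This leaves both sample sizes undetermined. Each of the three descriptions of $m$ asserts that some algorithm exists, and \cite{source} asks which parameter of a class accounts for its need for public data. As for the number $n$ of private samples, passing from a learner to a list and back replaces $n$ by
\[
O\Big(\big(\tfrac1{\alpha^2}+\tfrac1{\alpha\eps}\big)(\eps n+m\log m)\Big),
\]
where $\alpha$ is the error in total variation (TV) distance and $\eps$ is the privacy parameter. A loss of $1/\alpha$ is unavoidable as long as lists are measured by their size. Indeed, without public data the classes $\{\delta_i\}_{i=1}^\ell$ and $\{(1-3\alpha)\delta_0+3\alpha\delta_i\}_{i=1}^\ell$ both need lists of size $\ell$, but they need about $\log(\ell)/\eps$ and $\log(\ell)/(\alpha\eps)$ private samples respectively. We therefore ask:
\begin{quote}\itshape
For a given class of distributions, which pairs $(m,n)$ suffice for learning?
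\end{quote}

\subsection{Our contributions}

In this subsection the failure probability is a small constant. Equivalences allow the error and the failure probability to change by constant factors, as they do in~\cite{source}.

We replace the size of a list by its \emph{crowding}. Roughly, a list has crowding $\lambda$ if at most $e^{\lambda r}$ of its members lie within distance $r$ of any one member, for every $r$. The matching notion of compression gives the decoder a \emph{hint}, and allows the encoder $\lambda r$ bits when the hint is at distance $r$ from the target. We call $\lambda$ the \emph{rate} of such a scheme.

\begin{theorem}[An equivalence for both sample sizes (Informal; see Theorem~\ref{thm:main})]\label{thm:i1}
For every class $\cQ$ and every $m$, the following are equivalent, up to constant factors in $\lambda$ and with no change in $m$.
\begin{enumerate}
\item $\cQ$ has a compression scheme with hints that uses $m$ samples and has rate $\lambda$.
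\item $\cQ$ is learnable with $m$ public and $\lambda/\eps$ private samples, for one (equivalently, every) $\eps\le\alpha$.
\item $\cQ$ is list learnable with $m$ samples and crowding $\lambda$.
\end{enumerate}
This holds in the realizable setting, and also in the agnostic and distribution-shifted setting.
\end{theorem}

The main theorem of~\cite{source} is the realizable case in which one asks only that $\lambda$ be finite. When $\eps>\alpha$, sampling error matters as well as privacy. For agnostic learning, we show that the two costs essentially add.

\begin{theorem}[All privacy levels (Informal; see Theorem~\ref{thm:agn})]\label{thm:i2}
Let $N$ be the non-private agnostic sample complexity of $\cQ$, and let $\lambda(m)$ be the least crowding of an agnostic list learner with $m\le N/2$ samples. For all $\eps\le1$ and $\delta>0$, the number of private samples needed alongside $m$ public ones satisfies
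\[
\Omega\Big(N+\frac{\lambda(m)}\eps\Big)\le n\le O_\delta\Big(\alpha^{-\delta}\Big(N+\frac{\lambda(m)}\eps\Big)\Big).
\]
\end{theorem}

The analogous statement for realizable learning is false (Proposition~\ref{prop:barrier}).

We next determine how much public data is needed. Put a prior on $\cQ$, observe $m$ samples, and draw $k$ densities $P_1,\dots,P_k$ independently from the posterior. The \emph{hidden mass} of $\cQ$ is
\[
\sigma(m)=\inf_{k\ge1}\ \sup_{\text{priors}}\ \frac1k\,\E\int\max(P_1,\dots,P_k).
\]
It measures how much of their mass the plausible explanations of a sample can place on disjoint sets.

\begin{theorem}[The public sample complexity (Informal; see Theorem~\ref{thm:hidden})]\label{thm:i3}
Let $\cQ$ be an agnostically learnable class of densities. The best expected error attainable with $m$ public samples and finitely many private samples is $\Theta(\sigma(m))$.
\end{theorem}

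The proof adds a fourth, much weaker-looking task to the equivalence of~\cite{source}. It is enough for the public data to yield one measure of bounded mass that \emph{dominates} most of the target. If this mass is $k$, then $O_\delta(\alpha^{-\delta}N\log(2k)/\eps)$ private samples suffice.

Finally, we settle the two concrete cases left open in~\cite{source}. For Gaussians, that paper rules out $d-1$ public samples at an error exponentially small in $d$, while $d+1$ samples suffice~\cite{bks}.

\begin{theorem}[Gaussians (Informal; see Corollary~\ref{cor:gauss})]
Every learner for Gaussians in $\R^d$ with $d$ public samples has worst-case expected error $1$.
\end{theorem}

\begin{theorem}[VC dimension (Informal; see Theorems~\ref{thm:vc} and~\ref{thm:lb})]
If the Yatracos class of $\cQ$ has VC dimension $d$, then $\cQ$ is agnostically learnable with
\[
m=O\Big(\frac d\alpha\Big)\qquad\text{and}\qquad n=O\Big(\frac d{\alpha^2}+\frac{d\log(1/\alpha)}{\alpha\eps}\Big).
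\]
In the worst case over such classes, this $m$ is optimal, and this $n$ is optimal given $m$.
\end{theorem}

The bound in~\cite{source} is for the realizable case. It has $m=O(d\log(1/\alpha)/\alpha)$ and $n=\tilde O(d^2d^*/(\eps\alpha^3))$, where the dual VC dimension $d^*$ can be exponential in $d$.

\subsection{Technical overview}

\paragraph{Preserving the private sample size.} Following~\cite{source}, we fix the public data and consider the targets on which a learner succeeds. Moving the target by $r$ changes output probabilities by a factor $e^{O(\eps nr)}$, so a packing of these targets has crowding $O(\eps n)$. Conversely, we select from a list with a score that grows linearly in the distance from the target.

\paragraph{All privacy levels.} Standard selection algorithms estimate probabilities to additive error $\alpha$, which is too expensive. We alternate two cheaper steps. The first privately finds a candidate $u$ that matches the target within a factor $1\pm\kappa$, apart from a little mass. The second observes that, because an agnostic learner exists, only $e^{O(N\kappa r)}$ well-separated candidates within distance $r$ match $u$ in this sense. The shorter list lets us repeat the first step with a smaller $\kappa$.

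\paragraph{Hidden mass.} By minimax duality, $\sigma(m)$ is exactly the mass that a bounded measure computed from $m$ samples must fail to dominate. Dominated distributions are close in KL divergence to a common reference. An agnostic learner cannot tell many of them apart, so they have a cover of small crowding.

\paragraph{VC dimension.} If an estimate $h$ is within $r$ of the target $p$, then $O(d/r)$ public samples contain $O(d)$ points that describe the positive part of $p-h$. Samples from $h$ do the same for the negative part. We choose these points privately, halve $r$, and repeat.

\subsection{Related work}

The closest work is~\cite{source}, from which we take the model and the idea of conditioning on the public data. We know of no later strengthening of its equivalence. Under approximate DP, list learning also yields private learners~\cite{aal}, and every learnable class is now known to be privately learnable without public data~\cite{actually}. The latter result does not extend to pure DP.

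The geometry behind crowding is not new. Boedihardjo, Strohmer, and Vershynin~\cite{bsv} characterize metrically private release of a \emph{known} point by packing numbers that grow at most exponentially in the radius. Propositions~\ref{prop:pp-ll} and~\ref{prop:select} follow the same pattern for a target seen only through samples. Packing lower bounds appear in~\cite{ht}, and estimation by local entropy and pairwise tests goes back to~\cite{lecam,birge}. For selection from $\ell$ hypotheses, the standard private bound is $O(\log(\ell)/\alpha^2+\log(\ell)/(\alpha\eps))$~\cite{bksw,aak}. Hints are a form of decoder side information~\cite{wz}.

Several other ingredients have precedents. Clipped likelihood ratios govern private testing~\cite{ckmsu}, and iterative refinement is common in private estimation~\cite{coinpress}. A dominating measure that is known in advance enables private classification~\cite{hrs,bsr}. The rate $d/\alpha$ for public data comes from classification and query release~\cite{abm,bcmnuw}. Proposition~\ref{prop:barrier} uses a rare atom that names the distribution, as in~\cite{bbkl}.

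\subsection{Limitations}

\paragraph{Remaining gaps.} We do not know whether the factor $\alpha^{-\delta}$ in Theorem~\ref{thm:i2} is needed. The constants there, including the one multiplying the error, are exponential in $1/\delta$. For realizable learning with $\eps>\alpha$, crowding determines $n$ only up to a factor $\eps/\alpha$.

\paragraph{Learnability assumption.} Theorem~\ref{thm:i3} needs some such assumption. The densities on $[0,1]$ that are bounded by $2$ have hidden mass zero, and they are not learnable.

\paragraph{Running times.} All our results are information-theoretic.

\section{Preliminaries}

\subsection{Notation}

Let $\cX$ be a standard Borel space, $\Delta(\cX)$ the set of distributions on it, and $\cQ\subseteq\Delta(\cX)$ a nonempty class. We write $B(p,r)$ for the closed TV ball in $\Delta(\cX)$, and $\dist(p,L)=\inf_{q\in L}\tv(p,q)$. An \emph{$s$-packing} is a set whose pairwise distances exceed $s$. We identify measures with their densities with respect to a common dominating measure, and write $f_+=\max(f,0)$. The empirical distribution of the private batch in use is $\hat p$. Logarithms are natural, and $\alpha,\beta,\eps\in(0,1]$. As in~\cite{source}, we do not discuss the measurability of arbitrary choices, such as that of a maximal packing.

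\begin{fact}[Change of measure]\label{fact:com}
Consider events determined by $N$ samples and independent coins.
\begin{enumerate}
\item[(a)] $v^N(E)^2\le u^N(E)\exp(N\chi^2(v\|u))$.
\item[(b)] Let $\theta$ be uniform on a finite set. If $\E_\theta\,v_\theta^N(E_\theta)\ge a$ and $\E_\theta\,u^N(E_\theta)\le b$, then $N\max_\theta\kl(v_\theta\|u)\ge a\log(1/b)-\mathrm H(a)$, where $\mathrm H$ is the binary entropy.
\end{enumerate}
\end{fact}
Part (a) is the Cauchy--Schwarz inequality, and part (b) is Fano's inequality.

\subsection{Privacy}

An algorithm is \emph{$\eps$-DP} if changing one input record changes the probability of each output event by a factor of at most $e^\eps$. Running $\eps$-DP algorithms adaptively on disjoint batches of records is $\eps$-DP.

\begin{fact}[Exponential mechanism~\cite{mt}]\label{fact:em}
Let each $v$ in a finite set have a score $S(v)$ that moves by at most $1/n$ when one record changes. Choosing $v$ with probability proportional to $e^{-\eps nS(v)/2}$ is $\eps$-DP. For any $v^*$ in the set, $v$ is chosen with probability at most $e^{-\eps n(S(v)-S(v^*))/2}$.
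\end{fact}

The next lemma is a version of one by Karwa and Vadhan~\cite{kv}.

\begin{lemma}\label{lem:kv}
If $\cA$ is $\eps$-DP on $n$ records, then for all distributions $p,q$ and events $E$,
\[
\P_{X\sim p^n}\{\cA(X)\in E\}\ge e^{-2\eps n\tv(p,q)}\,\P_{X\sim q^n}\{\cA(X)\in E\}.
\]
\end{lemma}
\begin{proof}
Switch the records from $p$ to $q$ one at a time. Let $F(x)$ be the probability of $E$ given that the record being switched equals $x$. Privacy gives $\sup F-\inf F\le(e^\eps-1)\inf F\le2\eps\,\E_pF$. Hence $\E_qF\le(1+2\eps\tv(p,q))\,\E_pF$.
\end{proof}

\subsection{Public-private learning}

An \emph{instance} is a pair $(\tilde p,p)$. It generates independent public data $\pX\sim\tilde p^m$ and private data $X\sim p^n$, and we call $p$ its \emph{target}. In the \emph{realizable} setting, the instances are the pairs $(q,q)$ with $q\in\cQ$. In the \emph{$\gamma$-shifted agnostic} setting, they are all pairs with $\tv(\tilde p,p)\le\gamma$. Given $c\ge1$ and $\alpha$, the permitted error is
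\[
\rho(p)=c\cdot\dist(p,\cQ)+\alpha,
\]
which is simply $\alpha$ in the realizable setting.

\begin{definition}[Public-private learner~\cite{source}]
An \emph{$(m,n,\eps)$-learner} is a randomized map $\cA\colon\cX^m\times\cX^n\to\Delta(\cX)$ such that $\cA(\px,\cdot)$ is $\eps$-DP for every $\px$. It has \emph{error $\rho$ and failure probability $\beta$} if $\P\{\tv(\cA(\pX,X),p)>\rho(p)\}\le\beta$ on every instance.
\end{definition}

We call $\cQ$ \emph{$(c,\alpha)$-agnostically learnable with $N$ samples} if a non-private algorithm, given $N$ samples from any $p\in\Delta(\cX)$, outputs a member of $B(p,\rho(p))$ with probability at least $9/10$.

\subsection{Lists and sample compression schemes}

\begin{definition}[Crowding]
The \emph{crowding} of a finite nonempty $L\subseteq\Delta(\cX)$ is the least $\lambda\ge0$ such that
\[
\sum_{q'\in L\setminus\{q\}}e^{-\lambda\tv(q,q')}\le\frac12\qquad\text{for all }q\in L.
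\]
A \emph{list learner} with $m$ samples and crowding $\lambda$ maps each $\px\in\cX^m$ to a list $\cL(\px)$ of crowding at most $\lambda$. It has error $\rho$ and failure probability $\beta$ if $\P\{\dist(p,\cL(\pX))>\rho(p)\}\le\beta$ on every instance.
\end{definition}

\begin{definition}[Compression with hints]
Fix a decoder $g\colon\cX^m\times\Delta(\cX)\times\{0,1\}^*\to\Delta(\cX)$ and a rate $\lambda$. A target $p$ is \emph{encodable from $\px$} if for every hint $h\in\Delta(\cX)$ there is a string $b$ with
\[
|b|\le\lambda\tv(h,p)\qquad\text{and}\qquad\tv(g(\px,h,b),p)\le\rho(p).
\]
The scheme has error $\rho$ and failure probability $\beta$ if, on every instance, $p$ is encodable from $\pX$ with probability at least $1-\beta$.
\end{definition}

\section{The connection to sample compression schemes}\label{sec:main}

This section proves Theorem~\ref{thm:i1} in the following form.

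\begin{theorem}[Equivalence of compression, public-private learning, and list learning]\label{thm:main}
Work in the realizable setting or in any $\gamma$-shifted agnostic setting. In each item, the given object has error $\rho$ and failure probability $\beta$, and both objects use $m$ public samples.
\begin{enumerate}
\item[(i)] An $(m,n,\eps)$-learner yields a list learner with crowding $2\eps n$, error $3\rho$, and failure probability $3\beta$.
\item[(ii)] A list learner with crowding $\lambda$ yields, for every $\eps$, an $(m,n,\eps)$-learner with error $9\rho$ and failure probability $2\beta$, where
\begin{equation}\label{eq:n}
n=\left\lceil\frac{32\Lambda}{\min\{\alpha,\eps\}}\right\rceil,\qquad\Lambda=\lambda+\min\{2\lambda,1/\alpha\}\log(1/\beta).
\end{equation}
\item[(iii)] A list learner with crowding $\lambda$ yields a compression scheme with hints that has rate $6\lambda$, error $3\rho$, and failure probability $\beta$.
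\item[(iv)] A compression scheme with hints of rate $\lambda$ yields a list learner with crowding $2\lambda$, error $3\rho$, and failure probability $\beta$.
\end{enumerate}
\end{theorem}

For $\eps\le\alpha$ and constant $\beta$, a round trip through these reductions changes $n$ by a constant factor. To recover the equivalence of~\cite{source}, note two things. A maximal $\alpha$-packing of a list of size $\ell$ has crowding at most $\log(2\ell)/\alpha$. Also, fixing the hint turns our schemes into ordinary ones with $O(\lambda+1)$ bits.

We begin with the geometry of crowding. Given a set $S\subseteq\Delta(\cX)$ and any radius function $\varrho\colon S\to[\alpha,\infty)$, call a finite nonempty $L\subseteq S$ \emph{$\varrho$-separated} if the balls $B(q,\varrho(q))$, $q\in L$, are pairwise disjoint.

\begin{lemma}\label{lem:geo}\leavevmode
\begin{enumerate}
\item[(a)] If $L$ has crowding at most $\lambda$, then $|L\cap B(q,r)|\le e^{\lambda r}$ for all $q\in L$ and $r\ge0$. Conversely, these inequalities imply crowding at most $3\lambda$.
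\item[(b)] If $S\ne\emptyset$ and every $\varrho$-separated $L\subseteq S$ has crowding at most $\lambda$, then some such $L$ satisfies $\dist(p,L)\le3\varrho(p)$ for all $p\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If the ball contains $k\ge2$ members, then $(k-1)e^{-\lambda r}\le1/2$, so $k\le2(k-1)\le e^{\lambda r}$. Conversely, order $L$ by distance from $q$. The $i$-th member is at a distance $r$ with $e^{\lambda r}\ge i$, and $\sum_{i\ge2}i^{-3}<1/2$.

(b) We use Vitali's greedy selection. Call $p\in S$ available if its ball misses all balls chosen so far. Repeatedly choose an available point whose radius is at most twice the infimum of the available radii. By (a), this stops within $e^\lambda$ steps. Given $p\in S$, let $q$ be the first chosen point whose ball meets that of $p$. Then $p$ was available when $q$ was chosen, so $\varrho(q)\le2\varrho(p)$ and $\tv(p,q)\le3\varrho(p)$.
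\end{proof}

\subsection{Public-private learning implies list learning}

\begin{proposition}\label{prop:pp-ll}
Theorem~\ref{thm:main}(i) holds, with lists consisting of targets.
\end{proposition}
\begin{proof}
Fix $\px$. Let $S_{\px}$ be the set of targets $p$ for which $\cA(\px,X)\in B(p,\rho(p))$ with probability at least $2/3$ when $X\sim p^n$. Let $L\subseteq S_{\px}$ be $\rho$-separated, and let $q\in L$. By disjointness and Lemma~\ref{lem:kv},
\[
\frac13\ge\sum_{q'\in L\setminus\{q\}}\P_{X\sim q^n}\{\cA(\px,X)\in B(q',\rho(q'))\}\ge\frac23\sum_{q'\in L\setminus\{q\}}e^{-2\eps n\tv(q,q')}.
\]
So $L$ has crowding at most $2\eps n$. Let $\cL(\px)$ be the list given by Lemma~\ref{lem:geo}(b), or a single member of $\cQ$ if $S_{\px}$ is empty. On any instance, $\cA$ fails with probability at least $\frac13\P\{p\notin S_{\pX}\}$. Hence $p\in S_{\pX}$ with probability at least $1-3\beta$.
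\end{proof}

\subsection{List learning implies public-private learning}

Theorem~\ref{thm:main}(ii) follows by applying the next result to the list computed from the public data.

\begin{proposition}[Selection from a list]\label{prop:select}
Let $L$ have crowding at most $\lambda$, and let $n$ be as in~\eqref{eq:n}. There is an $\eps$-DP algorithm that, given $n$ samples from any $p$, has error at most $9\max\{\dist(p,L),\alpha\}$ with probability at least $1-\beta$.
\end{proposition}
\begin{proof}
Assume $|L|\ge2$. For distinct $q,q'\in L$, fix a set $A=A_{q,q'}$ with $q(A)-q'(A)=\tv(q,q')$, taking $A_{q',q}$ to be its complement. Put $T(q,q)=0$ and
\[
T(q,q')=\frac{q(A)+q'(A)}2-\hat p(A),\qquad S(q)=\max_{q'\in L}\min\Big\{\frac{\tv(q,q')}8,\ T(q,q')\Big\}.
\]
Note that $T(q',q)=-T(q,q')$. We run the exponential mechanism with score $S$.

Let $q^*\in L$ be closest to $p$. Write $\eta=\max\{\tv(p,q^*),\alpha\}$ and $r_q=\tv(q,q^*)$. Every $q\ne q^*$ has $e^{-\lambda r_q}\le1/2$, and so $2\lambda r_q\ge1$. If also $r_q\ge\alpha$, then $e^{-\Lambda r_q}\le\beta e^{-\lambda r_q}$. Therefore
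\begin{equation}\label{eq:sum}
\sum_{q:\,r_q\ge\alpha}e^{-\Lambda r_q}\le\beta/2.
\end{equation}

Suppose $r_q\ge4\eta$, and let $A=A_{q,q^*}$. Then $T(q,q^*)\ge r_q/2-\eta-(\hat p(A)-p(A))$. By Hoeffding's inequality, $T(q,q^*)\ge r_q/8$ except with probability $e^{-nr_q^2/32}\le e^{-\Lambda r_q}$. By~\eqref{eq:sum}, this holds for all such $q$ with probability at least $1-\beta/2$.

On that event, antisymmetry gives $S(q^*)\le\eta/2$. Every $q$ with $r_q>8\eta$ then has $S(q)-S(q^*)\ge r_q/16$, and is chosen with probability at most $e^{-\eps nr_q/32}\le e^{-\Lambda r_q}$. A second use of~\eqref{eq:sum} completes the proof.
\end{proof}

\subsection{List learning is equivalent to compression}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
The decoder sorts $\cL(\px)$ by distance from $h$. It assigns to the $i$-th member the $i$-th shortest binary string, which has length $\lfloor\log_2i\rfloor$. Suppose some $q^*\in\cL(\px)$ is within $\rho(p)$ of $p$, and let $r=\tv(h,p)$.

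If $r\le\rho(p)$, the first member is within $2\rho(p)$ of $h$, so the empty string gives error at most $3\rho(p)$. Otherwise $\tv(q^*,h)\le2r$, so every member preceding $q^*$ lies in $B(q^*,4r)$. By Lemma~\ref{lem:geo}(a), the string of $q^*$ has length at most $4\lambda r/\log2\le6\lambda r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Let $S_{\px}$ be the set of targets encodable from $\px$. Let $L\subseteq S_{\px}$ be $\rho$-separated, and use some $q\in L$ as the hint. Each $q'\in L$ has a string of length at most $\lambda\tv(q,q')$ that decodes into its own ball. These strings are distinct, and the string of $q$ is empty. Thus
\[
\sum_{q'\in L\setminus\{q\}}e^{-2\lambda\tv(q,q')}\le\sum_{j\ge1}2^je^{-2j}<\frac12.
\]
Output the list given by Lemma~\ref{lem:geo}(b), or any singleton if $S_{\px}$ is empty.
\end{proof}

\section{Agnostic and distribution-shifted learning at all privacy levels}

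For $\eps>\alpha$, Theorem~\ref{thm:main} places $n$ between $\lambda/\eps$ and $\lambda/\alpha$. We now nearly close this gap for agnostic learning.

\begin{theorem}\label{thm:agn}
Work in any $\gamma$-shifted agnostic setting.
\begin{enumerate}
\item[(a)] Suppose there is an $(m,n,\eps)$-learner with error $\rho$ and failure probability $\beta\le1/10$. Then $\cQ$ is $(c,\alpha)$-agnostically learnable with $m+n$ samples. It also has a list learner with $m$ samples, crowding $2\eps n$, error $3\rho$, and failure probability $3\beta$.
\item[(b)] Suppose $\cQ$ is $(c,\alpha)$-agnostically learnable with $N\ge1$ samples, and has a list learner with $m$ samples, crowding $\lambda$, error $\rho$, and failure probability $\beta$. Then for every $\eps$ and $\delta>0$ there is an $(m,n,\eps)$-learner with error $O_{c,\delta}(\rho)$ and failure probability $2\beta$, where
\begin{equation}\label{eq:agn}
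n=O_{c,\delta}\Big(\alpha^{-\delta}\Big(N+\frac\lambda\eps\Big)\log\frac2\beta\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) follows by taking $\tilde p=p$ and from Theorem~\ref{thm:main}(i). Part (b) follows from a second selection result.

\begin{proposition}[Selection near a learnable class]\label{prop:select2}
Let $\cQ$ be $(c,\alpha)$-agnostically learnable with $N\ge1$ samples, and let $L$ have crowding at most $\lambda$. There is an $\eps$-DP algorithm with sample size~\eqref{eq:agn} that, for every $p$, has error $O_{c,\delta}(\dist(p,L)+\dist(p,\cQ)+\alpha)$ with probability at least $1-\beta$.
\end{proposition}

The proof uses three lemmas. For $\kappa\in(0,1]$, define
\[
D_\kappa(v,u)=\sup_A\big(|v(A)-u(A)|-\kappa u(A)\big)=\max\Big\{\int(v-u-\kappa u)_+,\ \int(u-v-\kappa u)_+\Big\}.
\]
The supremum is attained, $D_\kappa$ is $1$-Lipschitz in $v$ for the TV distance, and $\tv(v,u)\le D_\kappa(v,u)+\kappa$.

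\begin{lemma}[Selection with relative error]\label{lem:rel}
Let $V$ be a finite nonempty set of distributions, and let $\kappa\le\eps$ and $s\in(0,1]$. There is an $\eps$-DP algorithm that takes $O(\log|V|\cdot\log(2/\beta)/(\kappa s))$ samples from $p$ and outputs $u\in V$. If $\dist(p,V)\le s$, then $D_\kappa(p,u)\le12s$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
If $|V|=1$, no samples are needed. Otherwise let $\cF$ contain, for each pair $v,u\in V$, a set attaining $D_\kappa(v,u)$. Run the exponential mechanism with
\[
S(u)=\max_{A\in\cF}\big(|\hat p(A)-u(A)|-\tfrac\kappa3u(A)\big).
\]
By Bernstein's inequality, each $A$ satisfies $|\hat p(A)-p(A)|\le\frac\kappa3p(A)+s$ except with probability $2e^{-n\kappa s/9}$. Since $|\cF|\le|V|^2$, this holds throughout $\cF$ with probability at least $1-\beta/2$. A member $v\in V$ within $s$ of $p$ then has $S(v)\le3s$. By Fact~\ref{fact:em} and $\kappa\le\eps$, the output has $S(u)\le4s$ except with probability $\beta/2$. In that case, for all $A\in\cF$,
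\[
|v(A)-u(A)|\le\tfrac\kappa3\big(u(A)+v(A)\big)+7s\le\tfrac{2\kappa}3u(A)+\tfrac13|v(A)-u(A)|+7s.
\]
Rearranging gives $D_\kappa(v,u)\le11s$, so $D_\kappa(p,u)\le12s$.
\end{proof}

We use the following construction twice. Let $u,v$ be distributions, and suppose that $0\le f\le(v-u)_+$ and $0\le f'\le(u-v)_+$ both have mass at least $\tv(u,v)-s$. Scale down the heavier one so that the masses agree, and call the resulting functions $g$ and $g'$. Then
\begin{equation}\label{eq:trim}
\bar v=u+g-g'\ \text{ is a distribution},\qquad\tv(\bar v,v)\le s,\qquad\int g=\int g'\le\tv(u,v).
\end{equation}

\begin{lemma}[Learnability bounds packings]\label{lem:pack}
Let $\cQ$ be $(c,\alpha)$-agnostically learnable with $N$ samples, let $s\ge\alpha$, and fix a distribution $u$. Let $V$ be a finite $8cs$-packing whose members satisfy $\dist(v,\cQ)\le s$, $D_\kappa(v,u)\le s$, and $\tv(v,u)\le r$. Then $\log|V|\le3N\kappa r$.
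\end{lemma}
\begin{proof}
For $v\in V$, apply~\eqref{eq:trim} with $f=\min\{(v-u)_+,\kappa u\}$ and $f'=\min\{(u-v)_+,\kappa u\}$. Since $|\bar v-u|\le\kappa u$, we have $\chi^2(\bar v\|u)\le\kappa\int|\bar v-u|\le2\kappa r$.

On samples from $\bar v$, with probability at least $0.9$ the agnostic learner's output is within $2cs+\alpha+s\le4cs$ of $v$. By Fact~\ref{fact:com}(a), on samples from $u$ it lies in $B(v,4cs)$ with probability at least $0.81e^{-2N\kappa r}$. These balls are disjoint, so $\log|V|\le2N\kappa r+\log(1/0.81)$. If $|V|\ge2$, the last term is at most $\frac13\log|V|$.
\end{proof}

\begin{lemma}[Halving]\label{lem:halve}
Let $J=\lceil\log_2(1/\alpha)\rceil$ and $r_j=2^{-j}$. For $0\le j<J$, suppose an $\eps$-DP procedure maps a distribution $h$ and a fresh batch of data to a distribution $h'$. Suppose that $\tv(h',p)\le r_j/2$ with probability at least $1-\beta_j$ whenever $\tv(h,p)\le r_j$ and $r_j\ge t$, where $t$ may depend on $p$. Then an $\eps$-DP algorithm that uses these batches, and does not know $t$, has error at most $\max\{\alpha,4t\}$ with probability at least $1-\sum_j\beta_j$.
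\end{lemma}
\begin{proof}
Start from any $h_0\in\cQ$. Run procedure $j$ on $h_j$. Set $h_{j+1}=h'$ if $\tv(h',h_j)\le3r_j/2$, and $h_{j+1}=h_j$ otherwise. With the stated probability, every step with $r_j\ge t$ succeeds and is accepted. If there are no other steps, the error is at most $r_J\le\alpha$. Otherwise, at the first $j$ with $r_j<t$ we have $\tv(h_j,p)\le r_j$, and the remaining steps move the estimate by at most $3r_j$ in total.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select2}]
Let $I=\lceil2/\delta\rceil$, $C=26(105c)^I$, and $\eta=\dist(p,L)+\dist(p,\cQ)+\alpha$. We build the procedures of Lemma~\ref{lem:halve} with $t=C\eta$.

\emph{The procedure.} Given a scale $r$ and an estimate $h$, put
\[
s_i=\frac{(105c)^ir}C,\qquad\kappa_i=\eps\alpha^{i/I},\qquad V_0=\{q\in L:\tv(q,h)\le2r,\ \dist(q,\cQ)\le s_0\}.
\]
If $s_0<\alpha$ or $V_0$ is empty, return $h$. Otherwise do the following for $i=0,\dots,I$, and return $u_I$.
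\begin{enumerate}
\item Apply Lemma~\ref{lem:rel} to $V_i$ with parameters $\kappa_i,s_i$ and failure probability $\beta/(J(I+1))$, on fresh samples. Call the output $u_i$.
\item Let $V_{i+1}$ be a maximal $104cs_i$-packing of $\{q\in V_0:D_{\kappa_i}(q,u_i)\le13s_i\}$. This set contains $u_i$, so $V_{i+1}$ is nonempty.
\end{enumerate}

\emph{Accuracy.} Suppose $r\ge C\eta$ and $\tv(h,p)\le r$. Then $s_0\ge\eta\ge\alpha$, and the member $q^*$ of $L$ closest to $p$ lies in $V_0$. In particular $\dist(p,V_0)\le s_0$. If $\dist(p,V_i)\le s_i$ and the selection succeeds, then $D_{\kappa_i}(p,u_i)\le12s_i$. It follows that $D_{\kappa_i}(q^*,u_i)\le13s_i$, and hence
\[
\dist(p,V_{i+1})\le104cs_i+s_0\le s_{i+1}.
\]
By induction, $\tv(p,u_I)\le12s_I+\kappa_I\le13s_I=r/2$.

\emph{Sample size.} The following bounds hold for all data, so the batch sizes can be fixed in advance. The set $V_0$ has diameter at most $4r$. Thus $\log|V_0|\le4\lambda r$ by Lemma~\ref{lem:geo}(a), and $\log|V_{i+1}|\le12N\kappa_ir$ by Lemma~\ref{lem:pack} with $s=13s_i$.

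Write $\Gamma=\log(2J(I+1)/\beta)$. Step $0$ uses $O(C\Gamma\lambda/\eps)$ samples. Step $i+1$ uses $O(C\Gamma N\kappa_i/\kappa_{i+1})=O(C\Gamma N\alpha^{-\delta/2})$ samples. There are $I+1$ steps at each of $J$ scales, and $J\Gamma=O_\delta(\alpha^{-\delta/2}\log(2/\beta))$. This gives~\eqref{eq:agn}.
\end{proof}

\section{The public sample complexity}

In this section we work in the realizable setting, and assume that the members of $\cQ$ have densities with respect to a $\sigma$-finite measure $\nu$. We may take $\nu$ to be a probability measure. The \emph{risk} of a learner is $\sup_{q\in\cQ}\E\tv(\cA(\pX,X),q)$, where both datasets are drawn from $q$.

\begin{definition}[Hidden mass]
Given a prior $\pi$ on $\cQ$, draw $P\sim\pi$ and $\pX\sim P^m$. Then draw $P_1,P_2,\dots$ independently from the law of $P$ given $\pX$. Set
\[
\sigma_k(m)=\sup_\pi\frac1k\,\E\int\max_{i\le k}P_i\qquad\text{and}\qquad\sigma(m)=\inf_{k\ge1}\sigma_k(m).
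\]
\end{definition}

\begin{theorem}\label{thm:hidden}
Fix $m$ and $\eps$, and let $R(m)$ be the infimum of the risk over all $n$ and all $(m,n,\eps)$-learners.
\begin{enumerate}
\item[(a)] Every $(m,n,\eps)$-learner has risk at least $\sigma_k(m)-e^{\eps n}/k$, for every $k$.
\item[(b)] Suppose $\cQ$ is $(c,\alpha)$-agnostically learnable with $N\ge1$ samples. For all $k$ and $\delta>0$, there is an $(m,n,\eps)$-learner with risk $O_{c,\delta}(\sigma_k(m)+\alpha)$ and $n=O_{c,\delta}(\alpha^{-\delta}N\log(2k)/\eps)$.
\item[(c)] If for every $\alpha$ the class $\cQ$ is $(c,\alpha)$-agnostically learnable with finitely many samples, then
\[
\sigma(m)\le R(m)\le27(c+1)\,\sigma(m).
\]
\end{enumerate}
\end{theorem}

The proof passes through one more task. An \emph{envelope of mass $K$} assigns to each $\px\in\cX^m$ a measure $\mu_{\px}$ of total mass at most $K$. Its \emph{defect} is $\sup_{q\in\cQ}\Phi_q(\mu)$, where
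\[
\Phi_q(\mu)=\E_{\pX\sim q^m}\int(q-\mu_{\pX})_+.
\]

\subsection{Hidden mass is dual to envelopes}

\begin{fact}[Koml\'os~\cite{komlos}]\label{fact:komlos}
Every bounded sequence in $L^1$ of a probability space has a subsequence whose Ces\`aro means converge almost everywhere.
\end{fact}

\begin{proposition}\label{prop:dual}
For every $k$, each envelope of mass $K$ has defect at least $\sigma_k(m)-K/k$, and some envelope of mass $k$ has defect at most $\sigma_k(m)$.
\end{proposition}
\begin{proof}
For the first claim, integrate the inequality $\max_{i\le k}P_i\le\mu_{\pX}+\sum_{i\le k}(P_i-\mu_{\pX})_+$ and take expectations. Each pair $(P_i,\pX)$ has the law of $(P,\pX)$, so each summand contributes at most the defect.

For the second claim, we use envelopes with jointly measurable densities $\mu_{\px}(y)$ with respect to $\nu$. Those of mass $k$ form a convex set, on which each $\Phi_q$ is convex.

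First fix a finitely supported prior. Let $w_j=\E\int(P_j-\max_{i<j}P_i)_+$, where an empty maximum is $0$. The $w_j$ are nonincreasing by exchangeability, and $\sum_{j\le k}w_j=\E\int\max_{i\le k}P_i$. Hence $w_k\le\sigma_k(m)$. The envelope $\mu_{\px}=k\,\E[P\mid\pX=\px]$ dominates $\E[\max_{i<k}P_i\mid\pX=\px]$. Jensen's inequality, conditionally on $(\pX,P_k)$, therefore gives
\begin{equation}\label{eq:bayes}
\E_{P\sim\pi}\Phi_P(\mu)\le w_k\le\sigma_k(m).
\end{equation}

Now let $q_1,q_2,\dots$ be dense in $\cQ$, which is possible because $L^1(\nu)$ is separable. Consider the vectors in $\R^j$ that dominate $(\Phi_{q_i}(\mu))_{i\le j}$ for some envelope $\mu$ of mass $k$. They form a convex, upward-closed set. Its closure contains $(\sigma_k(m),\dots,\sigma_k(m))$, since a separating hyperplane would give a prior contradicting~\eqref{eq:bayes}. So some envelope $\mu^{(j)}$ of mass $k$ has $\Phi_{q_i}(\mu^{(j)})\le\sigma_k(m)+1/j$ for all $i\le j$.

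Apply Fact~\ref{fact:komlos} in $L^1(\nu^{m+1})$, and let $\mu$ be the limit. By Fatou's lemma, $\mu_{\px}$ has mass at most $k$ for almost every $\px$, and we set it to zero elsewhere. Convexity and dominated convergence give $\Phi_{q_i}(\mu)\le\sigma_k(m)$ for every $i$. Finally, $q\mapsto\Phi_q(\mu)$ is $(m+1)$-Lipschitz in TV distance, so the bound holds on all of $\cQ$.
\end{proof}

\subsection{Envelopes imply list learning}

\begin{proposition}\label{prop:env-ll}
Let $\cQ$ be $(c,\alpha)$-agnostically learnable with $N$ samples, and let $\mu$ be a measure of mass at most $k$, where $k\ge1$. There is a list $L$ of crowding at most $9N\log(2ek/\alpha)$ such that
\[
\dist(q,L)\le3(c+1)\int(q-\mu)_++3\alpha\qquad\text{for all }q\in\cQ.
\]
\end{proposition}
\begin{proof}
Increase $\mu$ so that its mass is exactly $k$. Put $s(q)=\int(q-\mu)_+$ and $\varrho(q)=(c+1)s(q)+\alpha$. Let $L\subseteq\cQ$ be $\varrho$-separated, let $u\in L$ and $r\le1$, and write $V=L\cap B(u,r)$. By Lemma~\ref{lem:geo}, it suffices to show that $\log|V|\le3Nr\log(2ek/\alpha)$. We may assume $|V|\ge2$, which forces $r>\alpha$.

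For $v\in V$, apply~\eqref{eq:trim} with $f=\min\{(v-u)_+,\mu\}$ and $f'=(u-v)_+$. This gives $\bar v=(u-g')+g$ with $g\le\mu$, $\int g\le r$, and $\tv(\bar v,v)\le s(v)$. On samples from $\bar v$, the agnostic learner's output lies in $B(v,\varrho(v))$ with probability at least $0.9$.

Compare $\bar v$ with the distribution $w=(1-\frac r2)u+\frac r{2k}\mu$, which does not depend on $v$. By the log-sum inequality,
\begin{align*}
\kl(\bar v\|w)&\le\int(u-g')\log\frac{u-g'}{(1-r/2)u}+\int g\log\frac{2kg}{r\mu}\\
&\le\log\frac1{1-r/2}+r\log\frac{2k}r\le r\log\frac{2ek}\alpha.
\end{align*}
The balls $B(v,\varrho(v))$ are disjoint, so Fact~\ref{fact:com}(b) applies with $a=0.9$ and $b=1/|V|$. Since $\mathrm H(0.9)\le\frac12\log2\le\frac12\log|V|$, it gives $0.4\log|V|\le Nr\log(2ek/\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
(a) Fix any private dataset $x_0$, and let $\mu_{\px}=e^{\eps n}\,\E[\cA(\px,x_0)]$. For $q\in\cQ$, let $\bar q_{\px}=\E_{X\sim q^n}[\cA(\px,X)]$ be the average output. Changing all $n$ records shows that $\bar q_{\px}\le\mu_{\px}$. Hence
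\[
\int(q-\mu_{\px})_+\le\tv(q,\bar q_{\px})\le\E_{X\sim q^n}\tv(q,\cA(\px,X)).
\]
So $\mu$ is an envelope of mass $e^{\eps n}$ whose defect is at most the risk. Apply Proposition~\ref{prop:dual}.

(b) Propositions~\ref{prop:dual} and~\ref{prop:env-ll} give lists of crowding $O(N\log(2k/\alpha))$ with
\[
\E\dist(q,\cL(\pX))\le3(c+1)\sigma_k(m)+3\alpha\qquad\text{for all }q\in\cQ.
\]
Apply Proposition~\ref{prop:select2} with $\beta=\alpha$ and with $\delta/2$ in place of $\delta$.

(c) For the lower bound, let $k\to\infty$ in (a). For the upper bound, apply Proposition~\ref{prop:select} with $\beta=\alpha$ to the lists from (b). The risk is at most $27(c+1)\sigma_k(m)+37\alpha$, and both $k$ and $\alpha$ are arbitrary.
\end{proof}

\section{Applications}

\subsection{Public-private learnability of Gaussians}

With $d+1$ public samples, Gaussians in $\R^d$ can be learned with arbitrarily small risk~\cite{bks}. With one sample fewer, no nontrivial guarantee is possible.

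\begin{corollary}\label{cor:gauss}
The nondegenerate Gaussians in $\R^d$ have $\sigma(d)=1$. Hence every $(d,n,\eps)$-learner for them has risk $1$.
\end{corollary}
\begin{proof}
Fix $k$, an integer $T\ge2$, and $M>0$. Draw $j$ uniformly from $\{1,\dots,T\}$, and draw $w\sim\cN(0,M^2I_d)$ independently. Let $P$ be the Gaussian law of $(z,y)$, where
\[
z\sim\cN(0,I_{d-1}),\qquad y=\langle w,(1,z)\rangle+T^{-j}\xi,
\]
and $\xi\sim\cN(0,1)$ is independent of $z$.

Take two such Gaussians $P,P'$ with indices $j>j'$. The slab $|y-\langle w,(1,z)\rangle|\le T^{1/2-j}$ has mass at least $1-1/T$ under $P$, by Chebyshev's inequality. It has mass at most $T^{-1/2}$ under $P'$, because the conditional density of $y$ is at most $T^{j'}/\sqrt{2\pi}$. So $\int\min(P,P')\le2T^{-1/2}$.

Now observe $d$ samples $(z_i,y_i)$. The matrix $Z$ with rows $(1,z_i)$ is independent of $(j,w)$ and almost surely invertible. Given $Z$ and $j$, the vector $(y_i/M)_{i\le d}$ has law $\cN(0,ZZ^\top+T^{-2j}M^{-2}I_d)$. As $M\to\infty$, this tends in TV distance to $\cN(0,ZZ^\top)$, which does not depend on $j$. The expected TV distance between the posterior of $j$ and the uniform distribution therefore tends to zero.

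Thus $P_1,\dots,P_k$ have distinct indices with probability at least $1-k^2/T-o(1)$. On that event,
\[
\int\max_iP_i\ge k-\sum_{i<i'}\int\min(P_i,P_{i'})\ge k-k^2T^{-1/2}.
\]
Letting $M\to\infty$ and then $T\to\infty$ gives $\sigma_k(d)=1$. Apply Theorem~\ref{thm:hidden}(a) with $k\to\infty$.
\end{proof}

\subsection{Yatracos classes of finite VC dimension}

The \emph{Yatracos class}~\cite{yatracos} of a class of densities is $\cH=\{\{x:f(x)>q(x)\}:f,q\in\cQ\}$. For a signed measure $g$, write $\|g\|_\cH=\sup_{A\in\cH}|g(A)|$. Then $\tv(f,q)=\|f-q\|_\cH$ for $f,q\in\cQ$.

\begin{fact}[Uniform convergence~\cite{talagrand}]\label{fact:vc}
Let $\cH$ have VC dimension at most $d$, where $d\ge1$. With probability at least $1-\beta$, the empirical distribution of $O((d+\log(1/\beta))/t^2)$ samples from any $\mu$ is within $t$ of $\mu$ in $\|\cdot\|_\cH$.
\end{fact}

\begin{theorem}\label{thm:vc}
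Suppose the Yatracos class of $\cQ$ has VC dimension at most $d$, where $d\ge1$. In the agnostic setting without shift, there is an $(m,n,\eps)$-learner with error $52\dist(p,\cQ)+\alpha$ and failure probability $\beta$, where
\[
m=O\Big(\frac{d+\log(1/\beta)}\alpha\Big),\qquad n=O\Big(\frac{d+\log(1/\beta)}{\alpha^2}+\frac{d\log(2/\alpha)+\log(1/\beta)}{\alpha\eps}\Big).
\]
\end{theorem}
\begin{proof}
We build the procedures of Lemma~\ref{lem:halve} with $t=13\dist(p,\cQ)$. Each one takes a fresh batch of both kinds of data. Fix a scale $r$, an estimate $h$, and a failure probability $\beta'$. By Fact~\ref{fact:vc} and a Chernoff bound, we can choose:
\begin{itemize}
\item $k=O(d)$ such that every distribution is within $1/64$, in $\|\cdot\|_\cH$, of the uniform distribution on some $k$-point multiset from its support;
\item $k'=O(d+\log(1/\beta'))$, with $k'\ge k$, such that $k'$ samples approximate their distribution to within $1/64$ except with probability $\beta'/8$;
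\item $M=O(k'/r)$ such that a $\mathrm{Binomial}(M,r)$ variable is at least $k'$ except with probability $\beta'/8$.
\end{itemize}

\emph{The candidates.} Take $M$ public samples, and generate $M$ synthetic samples from $h$. Let $G$ consist of the signed measures $h+r(S-S')$, where $S$ is uniform on a $k$-point multiset of the public samples and $S'$ is uniform on a $k$-point multiset of the synthetic samples. Using $k\log(k'/k)\le k'$,
\[
\log|G|\le2\log\binom{M+k}k=O\big(d\log(2/r)+\log(1/\beta')\big).
\]

\emph{One candidate is accurate.} Suppose $\tv(h,p)\le r$. Choose $a\in[0,1]$ so that $(p-h)_++a\min(p,h)$ has mass $r$, and define the distributions
\[
\mu=\frac{(p-h)_++a\min(p,h)}r,\qquad\mu'=\frac{(h-p)_++a\min(p,h)}r.
\]
Then $p=h+r(\mu-\mu')$, $r\mu\le p$, and $r\mu'\le h$.

For the analysis only, mark each public sample $x$ with probability $r\mu(x)/p(x)$. The number of marks is $\mathrm{Binomial}(M,r)$, and the marked points are independent samples from $\mu$. Except with probability $\beta'/4$, there are at least $k'$ of them and the first $k'$ approximate $\mu$ to within $1/64$. Some $k$-point multiset of these then satisfies $\|S-\mu\|_\cH\le1/32$. The same argument applies to $\mu'$ and the synthetic samples. So, except with probability $\beta'/2$, some $g^*\in G$ has $\|g^*-p\|_\cH\le r/16$.

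\emph{Private selection.} Run the exponential mechanism on $G$ with score $\|g-\hat p\|_\cH$, using
\[
O\Big(\frac{d+\log(1/\beta')}{r^2}+\frac{d\log(2/r)+\log(1/\beta')}{r\eps}\Big)
\]
private samples. Except with probability $\beta'/2$, we have $\|\hat p-p\|_\cH\le r/64$ and the output's score is within $r/32$ of the minimum. The output $g$ then satisfies $\|g-p\|_\cH\le r/8$. Return any $f\in\cQ$ with $\|f-g\|_\cH\le r/8+r/12$, or $h$ if there is none.

If $r\ge t$, some $q\in\cQ$ has $\tv(q,p)\le r/12$. This $q$ is a valid choice, so $f$ exists, and
\[
\tv(f,p)\le\|f-q\|_\cH+\frac r{12}\le2\Big(\frac r8+\frac r{12}\Big)+\frac r{12}=\frac r2.
\]

Apply Lemma~\ref{lem:halve} with $\beta_j=2^{j-J}\beta$. The stated totals follow from $2^J\le2/\alpha$, together with $\sum_{j<J}b^j(1+J-j)=O(b^J)$ for $b\in\{2,4\}$.
\end{proof}

Taking $\eps=\alpha$ and applying Theorem~\ref{thm:main}, these classes also have list learners and compression schemes with $O(d/\alpha)$ samples and $\lambda=O(d\log(2/\alpha)/\alpha)$, for constant $\beta$.

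\section{Lower bounds}

Both results of this section use one family. Let $\alpha\le1/12$, $a=12\alpha$, and let $K\ge16$ be an integer. Let $U$ be uniform on $[d]\times[K]$. For $\theta\in[K]^d$, let $U_\theta$ be uniform on $\{(i,\theta_i):i\in[d]\}$, and set
\[
p_\theta=(1-a)U+aU_\theta.
\]
The Yatracos sets have at most $d$ points, so their VC dimension is at most $d$. A direct computation and the convexity of KL divergence give
\begin{equation}\label{eq:kl}
\chi^2(p_\theta\|U)\le a^2K,\qquad\kl(p_\theta\|U)\le\min\{a\log K,\ a^2K\}.
\end{equation}
The distance $\tv(p_\theta,p_{\theta'})$ is $a/d$ times the Hamming distance between $\theta$ and $\theta'$. Two members of one ball of radius $3\alpha$ thus agree in at least $d/2$ coordinates. So, for uniform $\theta$ and any distribution $u$,
\begin{equation}\label{eq:ball}
\P_\theta\{p_\theta\in B(u,3\alpha)\}\le2^dK^{-d/2}\le K^{-d/4}.
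\end{equation}

We first show that Theorem~\ref{thm:vc} is optimal for constant $\beta$, including its logarithm.

\begin{theorem}\label{thm:lb}
Let $\alpha\le1/12$ and $d\ge1$. Suppose every class whose Yatracos class has VC dimension at most $d$ has a realizable $(m,n,\eps)$-learner with error $\alpha$ and failure probability $1/6$. Then $m\ge d/(96\alpha)$. Moreover, for an absolute constant $c_0>0$, if $m\le c_0d/\alpha^2$ then
\[
n=\Omega\Big(\frac d{\alpha^2}+\frac d{\alpha\eps}\log\frac d{\alpha^2m}\Big).
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:pp-ll} to $\{p_\theta\}$. The resulting list learner has error $3\alpha$ and failure probability $1/2$. Its lists lie in a class of diameter $a$, so by Lemma~\ref{lem:geo}(a) they have at most $e^{2\eps na}$ members. Let $E_\theta$ be the event that the list comes within $3\alpha$ of $p_\theta$. By~\eqref{eq:ball}, $\E_\theta\,U^m(E_\theta)\le e^{2\eps na}K^{-d/4}$. Fact~\ref{fact:com}(b) and~\eqref{eq:kl} now give
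\[
2\eps na\ge\frac d4\log K-2m\min\{a\log K,\ a^2K\}-\log4.
\]
Letting $K\to\infty$ forces $2ma\ge d/4$, which is the first claim.

Next take $K=\lfloor d/(a^2m)\rfloor$. If $c_0$ is small enough, then $\log K\ge32$ and the right side is at least $\frac d8\log K$. This gives the second term in the bound on $n$.

Finally take $K=2^{16}$, and apply Fact~\ref{fact:com}(b) directly to the learner with all $m+n$ samples. By~\eqref{eq:kl} and~\eqref{eq:ball}, $(m+n)a^2K\ge\frac d8\log K-\log2\ge d\log2$. For small $c_0$, this gives the first term.
\end{proof}

We close by showing that Theorem~\ref{thm:agn}(b) fails if $N$ is the realizable sample complexity. For the class below and $\eps=1$, the sum $N+\lambda/\eps$ is $O(1/\alpha^2)$, yet the bound $O(1/\alpha^3)$ from~\eqref{eq:n} has the right order.

\begin{proposition}\label{prop:barrier}
For every $\alpha\le1/12$, there is a class with the following properties in the realizable setting.
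\begin{enumerate}
\item Without privacy, $O(1/\alpha^2)$ samples identify the target with probability $9/10$.
\item It is list learnable with no samples, error $\alpha$, and crowding $O(1/\alpha^2)$.
\item Every $(0,n,\eps)$-learner with error $\alpha$ and failure probability $1/10$ has $n=\Omega(1/\alpha^3)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $K=16$ and $d=\lceil1/\alpha\rceil$. Add one new point to the domain for each $\theta$, and let $q_\theta=(1-\alpha^2)p_\theta+\alpha^2\delta_\theta$. Seeing the new point reveals $\theta$, which gives the first property. A maximal $\alpha$-packing of $\{q_\theta\}$ has crowding at most $\log(2\cdot16^d)/\alpha$, which gives the second.

For the third, let $E_\theta$ be the event that the learner's output is within $2\alpha$ of $p_\theta$. Since $\tv(q_\theta,p_\theta)=\alpha^2$, we have $q_\theta^n(E_\theta)\ge0.9$. Lemma~\ref{lem:kv} gives $p_\theta^n(E_\theta)\ge0.9e^{-2n\alpha^2}$. Fact~\ref{fact:com}(a) then gives
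\[
U^n(E_\theta)\ge0.81\exp(-4n\alpha^2-16na^2).
\]
By~\eqref{eq:ball}, the average of the left side over $\theta$ is at most $2^{-d}$. Hence $n=\Omega(d/\alpha^2)=\Omega(1/\alpha^3)$.
\end{proof}

\end{document}
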